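# Exact Kreiss Bounds for Coupled Gradient Descent with Two-Way Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled gradient descent linearizes to a block matrix $J=\begin{bmatrix}A&B\\C&D\end{bmatrix}$ with $A,D$ symmetric. Ariq (2026) bounded the Kreiss constant $K(J)$ when $B=0$. Ariq and Wiest (2026) found the worst transient in that case and left two-way feedback open. We determine the largest possible Kreiss constant with feedback, in closed form and on the entire stability region. The result covers arbitrary norm-bounded $B$. It also covers two-time-scale gradient descent–ascent, whose stability region extends far beyond the small-gain condition. On the same regions, every individual Jacobian satisfies $K(J)\le\sup_t\|J^t\|\le 24+500K(J)$, whatever its dimension. Strictly beyond the thresholds, apart from one degenerate case, no dimension-free bound of this kind holds even for the Jacobians that remain stable. The closed form comes from an exact geometric formula for the Kreiss constant of any stable $2\times2$ matrix.

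**Keywords:** Kreiss constant, coupled gradient descent, gradient descent–ascent, quadratic numerical range, transient amplification

## 1. Introduction

In bilevel optimization, two-time-scale learning and adversarial training, two groups of parameters react to each other. Near an equilibrium the error follows

$$e_{t+1}=Je_t,\qquad J=\begin{bmatrix}A&B\\C&D\end{bmatrix}.\tag{1}$$

Even when $J$ is stable, the error can grow substantially before it decays. For $B=0$ and symmetric $A,D$ of spectral radius at most $\gamma<1$, Ariq (2026, Theorem 4) proved

$$K(J)\le\begin{cases}2,&\|C\|\le2(1-\gamma),\\[2pt] 2+\dfrac{(\|C\|-2(1-\gamma))^2}{4(1-\gamma)\|C\|},&\text{otherwise.}\end{cases}\tag{2}$$

We remove the hypothesis $B=0$, allow the two blocks different spectral radii, and replace the bound by the exact maximum.

**Why this matters for high-dimensional learning.** In a zero-sum game, $B$ vanishes only if $C$ does, so a triangular theory covers no game in which the players interact. Treating $B$ as a perturbation requires $\|B\|\|C\|<(1-\gamma)^2$. Descent–ascent is in fact stable up to $\|B\|\|C\|<1-\gamma^2$, a range 199 times larger at $\gamma=0.99$. Our results hold on this whole range.

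**Contributions.** (1) The exact worst-case Kreiss constant with feedback (Theorem 4). (2) A formula for the Kreiss constant in dimension two, and a resulting bound that needs neither symmetry nor triangularity (Theorems 5, 6). (3) A dimension-free Kreiss theorem for individual Jacobians with feedback, and the threshold at which it fails (Theorems 8, 9). (4) A finite-horizon bound for descent–ascent with the exact worst-case rate (Theorem 10).

**Technical overview.** We bound the resolvent of $J$ by the resolvents of its $2\times2$ compressions. In dimension two, the Kreiss constant is determined by two confocal ellipses. A monotonicity argument then identifies the worst compression. Powers of $J$ need a separate argument. For descent–ascent we construct a Lipschitz multiplier on the unit circle that makes the rescaled system dissipative at every frequency, all the way to the stability threshold.

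## 2. Preliminaries

Let $\|\cdot\|$ be the spectral norm, $\rho$ the spectral radius, and $R(z,M)=(zI-M)^{-1}$. We call $M$ *stable* if $\rho(M)<1$. Set

$$\Psi(x)=1\quad(0\le x\le1),\qquad \Psi(x)=\tfrac12(x+x^{-1})\quad(x\ge1).$$

**Definition 1 (Kreiss constant and peak)** $K(M)=\sup_{|z|>1}(|z|-1)\|R(z,M)\|$ *and* $P(M)=\sup_{t\ge0}\|M^t\|$. *Restricting the first supremum to real $z$ defines $K_{\mathbb R}(M)$.*

**Definition 2 (Compressions)** *For complex unit vectors $x,y$, let* $J_{x,y}=\begin{bmatrix}x^*Ax&x^*By\\y^*Cx&y^*Dy\end{bmatrix}$.

In dimension $n$, the Kreiss matrix theorem (Kreiss, 1962; Spijker, 1991) gives

$$1\le K_{\mathbb R}(M)\le K(M)\le P(M)\le en\,K(M).$$

We also use the elliptical range theorem (see Li, 1996). If $M$ has Schur form $\begin{bmatrix}\lambda_1&\nu\\0&\lambda_2\end{bmatrix}$, its numerical range $W(M)$ is the elliptical disc with foci $\lambda_1,\lambda_2$ and minor axis $|\nu|$.

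**Related work.** The closest result is that of Ariq and Wiest (2026). For $B=0$ and a common radius $\gamma$, they compute the largest $\|J^t\|$ by dominating each block by its norm, and they list two-way feedback as an open problem. We reuse their domination argument for unstructured $B$. It cannot reach descent–ascent beyond small gain, because the dominating matrix is then unstable.

The compressions come from the theory of the quadratic numerical range (Langer et al., 2001). That theory gives spectral enclosures for $B=-C^*$ (Giribet et al., 2019), and the stability assertion in Theorem 4 is a direct application of it. Nguyen-Cung and Nguyen (2026) prove $P(J)\le e(2\min(p,q)+1)K(J)$ for matrices selfadjoint in a metric $\operatorname{diag}(I_p,-I_q)$. This includes descent–ascent with equal step sizes. On our classes, Theorem 8 removes the dependence on $p,q$ and allows any step-size ratio.

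Li et al. (2022), Zamani et al. (2022) and Lee et al. (2024) study convergence rates of descent–ascent, including for nonquadratic objectives. Mitchell (2019) computes Kreiss constants numerically. We know of no earlier closed form covering all stable $2\times2$ matrices.

## 3. Problem Setup

The updates $x_{t+1}=x_t-\alpha\nabla_xF$ and $y_{t+1}=y_t-\beta\nabla_yG$ linearize to (1) with

$$A=I-\alpha\nabla^2_{xx}F,\quad B=-\alpha\nabla^2_{xy}F,\quad C=-\beta\nabla^2_{yx}G,\quad D=I-\beta\nabla^2_{yy}G.$$

Descent–ascent is the case $G=-F$. There $B=-\varepsilon C^\top$ with $\varepsilon=\alpha/\beta$. One signed parameter $b$ describes both kinds of feedback.

**Definition 3 (Feedback classes)** *Let $\gamma_1,\gamma_2\in[0,1)$, $c>0$ and $b\in\mathbb R$. The class $\mathcal C=\mathcal C(\gamma_1,\gamma_2,b,c)$ consists of the real matrices (1), of all block sizes, with $A,D$ symmetric, $\rho(A)\le\gamma_1$, $\rho(D)\le\gamma_2$, $\|C\|\le c$, and*

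- *$\|B\|\le b$, if $b\ge0$ (arbitrary feedback);*
- *$B=-\varepsilon C^\top$ with $\varepsilon=|b|/c$, if $b<0$ (descent–ascent).*

In both cases $\mathcal C$ contains $M_\star=\begin{bmatrix}\gamma_1&b\\c&\gamma_2\end{bmatrix}$.

## 4. Core Theory: The Fully Coupled Case

**Theorem 4 (Exact Kreiss-constant bound)** *All members of $\mathcal C$ are stable if and only if*

$$\gamma_1\gamma_2-1<bc<(1-\gamma_1)(1-\gamma_2).\tag{3}$$

*Under this condition,*

$$\max_{J\in\mathcal C}K(J)=K(M_\star)=\Psi\!\left(\frac{\sqrt{(\gamma_1-\gamma_2)^2+(b+c)^2}+|b-c|}{2w}\right),\tag{4}$$

*where, with $m=(\gamma_1+\gamma_2)/2$ and $\Delta=\gamma_1\gamma_2-bc$:*

*(a) in the real regime $\Delta\le m$, which includes every $b\ge0$,*
$$w=1-m+\sqrt{(1-\gamma_1)(1-\gamma_2)-bc};$$

*(b) in the rotational regime $\Delta>m$,*
$$w=\sqrt{1-m^2/\Delta}\,\bigl(1+\sqrt{1-\Delta}\bigr).$$

The proof (Appendix A) rests on the next two results, which are proved in Appendix B.

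**Theorem 5 (Kreiss constant in dimension two)** *Let $M\in\mathbb C^{2\times2}$ be stable. Let $\mathcal E(M)$ be the largest elliptical disc in the closed unit disc whose foci are the eigenvalues of $M$. Then*

$$K(M)=\Psi(\kappa(M)),\qquad \kappa(M)=\frac{\text{sum of the semi-axes of }W(M)}{\text{sum of the semi-axes of }\mathcal E(M)}.$$

*If $M=\begin{bmatrix}a&b\\c&d\end{bmatrix}$ is real, with trace $2m$ and determinant $\Delta$, then $\kappa(M)=(X+Y)/(X_0+Y_0)$, where*

$$\begin{aligned}X&=\tfrac12\sqrt{(a-d)^2+(b+c)^2},& Y&=\tfrac12|b-c|,\\ X_0^2&=Y_0^2+m^2-\Delta,& Y_0^2&=\min_{|\tau|\le1}(1-2m\tau+\Delta\tau^2),\end{aligned}\tag{5}$$

*and $X_0,Y_0>0$.*

**Theorem 6 (Instance-dependent bound)** *Let $J$ be any complex matrix of the form (1) whose compressions are all stable. Then $J$ is stable and $K(J)\le\sup_{x,y}\Psi(\kappa(J_{x,y}))$.*

**Remark 7** For $b=0$ and $\gamma_1=\gamma_2=\gamma$, formula (4) is $\Psi\bigl(c/(2(1-\gamma))\bigr)$. This is exactly one less than (2) in both coupling regimes.

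Theorem 4 also corrects the perturbative bound of Ariq (2026, Theorem 9). That bound asserts a finite Kreiss constant when $\|B\|K_0<1-\gamma$, where $K_0$ is the Kreiss constant at $B=0$. The matrix $\begin{bmatrix}0.9&0.02\\1&0.9\end{bmatrix}$ has $\|B\|K_0=0.052<0.1$, but its spectral radius is $0.9+\sqrt{0.02}>1$.

## 5. Beyond the Worst Case

Theorem 4 describes the worst member of a class. Under the same condition, the Kreiss constant of each member determines its own peak up to an absolute factor.

**Theorem 8 (Dimension-free Kreiss theorem with feedback)** *If (3) holds, every $J\in\mathcal C$ satisfies*

$$K(J)\le P(J)\le24+500\,K_{\mathbb R}(J).$$

In particular, (4) gives the worst transient over $\mathcal C$ up to an absolute factor. Real values of $z$ suffice to estimate the peak, even when $J$ has nonreal eigenvalues near the unit circle.

When (3) fails, the class still contains many stable matrices. For these, dependence on the dimension returns.

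**Theorem 9 (Critical coupling threshold)** *Suppose that $bc>(1-\gamma_1)(1-\gamma_2)$, or that $bc<\gamma_1\gamma_2-1$ and $\gamma_1+\gamma_2>0$. There is $c_0>0$, depending only on $\mathcal C$, such that for every $n\ge2$ some stable $J\in\mathcal C$ of order $2n$ satisfies $P(J)\ge c_0\sqrt n\,K(J)$.*

The proofs are in Appendices C and D.

## 6. Finite-Horizon Error: A Scaling Law for Descent–Ascent

**Theorem 10 (Exact rate with a dimension-free prefactor)** *Let $b<0$ and $\rho_\star=\max\{\gamma_1,\gamma_2,\sqrt{\gamma_1\gamma_2+\varepsilon c^2}\}$. Then $\max_{J\in\mathcal C}\rho(J)=\rho_\star$, and*

$$\|J^t\|\le24\max(\varepsilon^{1/2},\varepsilon^{-1/2})\,\rho_\star^{\,t}\qquad(J\in\mathcal C,\ t\ge0).$$

The bound (Appendix E) contains no eigenvector condition number and no polynomial factor in $t$.

## 7. Examples

Take $\gamma_1=\gamma_2=\gamma$, $b=-\varepsilon c$ and $\varepsilon\le1$. The argument of $\Psi$ in (4) becomes

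$$\begin{cases}\dfrac{c}{1-\gamma+\sqrt{(1-\gamma)^2+\varepsilon c^2}},&\varepsilon c^2\le\gamma(1-\gamma),\\[12pt] \dfrac{\sqrt{\gamma^2+\varepsilon c^2}}{\sqrt\varepsilon\,\bigl(1+\sqrt{1-\gamma^2-\varepsilon c^2}\bigr)},&\gamma(1-\gamma)<\varepsilon c^2<1-\gamma^2.\end{cases}$$

The triangular scaling $c/(1-\gamma)$ therefore saturates at $\varepsilon^{-1/2}=\sqrt{\beta/\alpha}$.

Table 1: Values of (4) for $\gamma_1=\gamma_2=0.9$ and $c=1$. The stable range is $-0.19<b<0.01$.

| $b$ | Regime | Bound (2) | Exact maximum of $K$ |
|---|---|---|---|
| $0.0075$ | real | not applicable | $3.408$ |
| $0$ | real | $3.6$ | $2.6$ |
| $-0.08$ | real | not applicable | $1.45$ |
| $-0.15$ | rotational | not applicable | $1.291$ |

## 8. Discussion

Condition (3) plays three roles. It decides whether the whole class is stable, it is the range of the formula (4), and it marks where the Kreiss theorem stops being dimension-free. The maximum (4) stays bounded as $bc$ approaches either end of (3), so the Kreiss constant does not blow up before feedback destabilizes the system.

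**Limitations.** (i) The results concern a fixed linearization with two blocks. (ii) Both diagonal blocks must be stable, which excludes a nonconvex minimizing player. (iii) The constants $24$ and $500$ are not optimized. (iv) We do not treat equality in (3), and we do not claim that the rate $\sqrt n$ in Theorem 9 is optimal.

## Appendix A. Proof of Theorem 4: Exact Kreiss-Constant Bound

By the Schur–Cohn criterion, a real $2\times2$ matrix with trace $2m$ and determinant $\Delta$ is stable exactly when $\Delta<1$ and $1-2|m|+\Delta>0$. For $M_\star$ this is (3), so (3) is necessary. Assume it from now on.

For $m\ge0$, the minimum in (5) is attained at

$$\tau=1\ \text{ if }\Delta\le m,\qquad \tau=m/\Delta\ \text{ if }\Delta>m.\tag{6}$$

In the first case $X_0=1-m$ and $Y_0^2=1-2m+\Delta$. In the second, $Y_0^2=1-m^2/\Delta$ and $X_0=Y_0\sqrt{1-\Delta}$. Theorem 5 now gives the stated value of $K(M_\star)$. It remains to show that each $J\in\mathcal C$ is stable and that $K(J)\le K(M_\star)$.

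**Arbitrary feedback.** The block norms of $J^t$ are bounded entrywise by $M_\star^t$, so $J$ is stable. Summing the Neumann series, the block norms of $R(z,J)$ are bounded entrywise by $R(|z|,M_\star)$. Hence $\|R(z,J)\|\le\|R(|z|,M_\star)\|$ for $|z|>1$.

**Descent–ascent.** After changing the phase of $y$, each compression has the form

$$M(a,d,h)=\begin{bmatrix}a&-\varepsilon h\\h&d\end{bmatrix},\qquad |a|\le\gamma_1,\quad |d|\le\gamma_2,\quad 0\le h\le c.$$

All these matrices are stable, since $ad+\varepsilon h^2<1$ and $(1\mp a)(1\mp d)+\varepsilon h^2>0$. By Theorem 6, it suffices to show that $\max(1,\kappa)$ is largest at $(a,d,h)=(\gamma_1,\gamma_2,c)$.

The function $\kappa$ is continuous, symmetric in $a,d$, and unchanged by $(a,d)\mapsto(-a,-d)$. So we may assume $m=(a+d)/2\ge0$. Adding a small constant to $a$ and $\gamma_1$ and passing to the limit, we may assume $m>0$.

Put $\delta=(a-d)/2$ and $E=\varepsilon h^2$. Take $\tau$ from (6), so that $m\le\tau\le1$, and put $\Pi=(1-a\tau)(1-d\tau)>0$. Then

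$$X^2=\delta^2+\tfrac14(1-\varepsilon)^2h^2,\qquad Y=\tfrac12(1+\varepsilon)h,$$
$$Y_0^2=\Pi+E\tau^2,\qquad X_0^2=\Pi+\delta^2-E(1-\tau^2).$$

For $m>0$, the function $Y_0^2$ is $C^1$ in $(m,\Delta)$, with partial derivatives $-2\tau$ and $\tau^2$. We may therefore hold $\tau$ fixed when differentiating.

Consider a point where $\kappa>1$. Since $X^2-X_0^2=Y^2-Y_0^2$, we have $X>X_0$ and $Y>Y_0$ there. Consequently

$$0<\Gamma:=\frac1{X_0(X_0+Y_0)}-\frac1{X(X+Y)}<\frac1{X_0Y_0}.$$

*Raising a diagonal entry.* Let $\sigma=\tau(1-a\tau)\ge0$. Then $\partial_dX=-\delta/(2X)$, $\partial_dY_0=-\sigma/(2Y_0)$ and $\partial_dX_0=-(\sigma+\delta)/(2X_0)$. Hence

$$2\,\partial_d\log\kappa=\frac{\sigma}{X_0Y_0}+\delta\,\Gamma.$$

This is nonnegative if $d\le a$. If $d>a\ge0$, then $|\delta|\le m\le\tau$, so

$$\sigma=\tau(1-m\tau)+|\delta|\tau^2\ge|\delta|(1-\tau^2)+|\delta|\tau^2=|\delta|,$$

and the derivative is again nonnegative. The same statements hold with $a$ and $d$ exchanged.

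*Raising the coupling.* We have $h\partial_h(X+Y)=X+Y-\delta^2/X$, $h\partial_hY_0=E\tau^2/Y_0$ and $h\partial_hX_0=-E(1-\tau^2)/X_0$. Using $\Gamma>0$,

$$(X_0+Y_0)\,h\partial_h\log\kappa\ \ge\ X_0+Y_0-\frac{\delta^2}{X_0}-\frac{E\tau^2}{Y_0}+\frac{E(1-\tau^2)}{X_0}=\frac\Pi{X_0}+\frac\Pi{Y_0}>0.$$

Now move to $(\gamma_1,\gamma_2,c)$ one coordinate at a time. First raise the negative diagonal entry, if there is one, to $0$. It is the smaller entry throughout this step. Then raise $d$ to $\gamma_2$, $a$ to $\gamma_1$, and $h$ to $c$. Along this path $\kappa$ has nonnegative derivative wherever $\kappa>1$, so $\max(1,\kappa)$ never decreases. □

## Appendix B. Proofs of Theorems 5 and 6: Ellipses and Compressions

**Theorem 5.** Let $\lambda_1,\lambda_2$ and $\nu\ge0$ be the entries of a Schur form of $M$, and put $f=|\lambda_1-\lambda_2|/2$. Let $u\ge v>0$ be the semi-axes of $\mathcal E(M)$, so that $u^2-v^2=f^2$. For $|\zeta|=1$ set $\mu_j=1-\bar\zeta\lambda_j$, which has positive real part. We claim that

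$$|\mu_1|+|\mu_2|\ge2u,\qquad \operatorname{Re}\mu_1\operatorname{Re}\mu_2\ge v^2.\tag{7}$$

The first inequality says that $\zeta$ is not interior to $\mathcal E(M)$. The second is a rearrangement of

$$\max_{\xi\in\mathcal E(M)}\operatorname{Re}(\bar\zeta\xi)=\operatorname{Re}\frac{\bar\zeta(\lambda_1+\lambda_2)}2+\sqrt{v^2+\Bigl(\operatorname{Re}\frac{\bar\zeta(\lambda_1-\lambda_2)}2\Bigr)^2}\le1.$$

Both are equalities at a point $\zeta_0$ where $\mathcal E(M)$ touches the unit circle. At that point,

$$(|\mu_1|+|\mu_2|)^2=4v^2+4f^2=4\operatorname{Re}\mu_1\operatorname{Re}\mu_2+|\mu_1-\mu_2|^2=|\mu_1+\bar\mu_2|^2,$$

so $\mu_1$ and $\bar\mu_2$ have the same argument.

Fix $k>1$ and put $\omega=\sqrt{1-k^{-2}}$. Write $z=(1+s)\zeta$ with $s>0$. The Schur form gives

$$\det\bigl((zI-M)^*(zI-M)-s^2k^{-2}I\bigr)=\mathcal F(z)-\nu^2s^2k^{-2},$$
$$\mathcal F(z)=\prod_{j=1}^2\bigl(\omega^2s^2+2s\operatorname{Re}\mu_j+|\mu_j|^2\bigr).$$

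The larger singular value of $zI-M$ is at least $|z-\lambda_1|>s/k$. Hence $s\|R(z,M)\|\le k$ exactly when this determinant is nonnegative.

Apply Cauchy–Schwarz to the vectors $(\omega s,\sqrt{2s\operatorname{Re}\mu_1},|\mu_1|)$ and $(|\mu_2|,\sqrt{2s\operatorname{Re}\mu_2},\omega s)$. Together with (7), it gives

$$\sqrt{\mathcal F(z)}\ge2s(v+\omega u).$$

Equality holds at $\zeta=\zeta_0$ and $\omega s=\sqrt{|\mu_1\mu_2|}$, where the two vectors are proportional. Therefore

$$K(M)\le k\iff \nu/2\le kv+\sqrt{k^2-1}\,u.\tag{8}$$

If $M$ is scalar, then $K(M)=1=\Psi(0)$. Otherwise write $k=\Psi(x)$ with $x>1$, and let $g(r)=\frac12(r-f^2/r)$, which is strictly increasing for $r>0$. We have

$$kv+\sqrt{k^2-1}\,u=g\bigl(x(u+v)\bigr),\qquad \nu/2=g\bigl(\nu/2+\sqrt{\nu^2/4+f^2}\bigr).$$

The last argument of $g$ is the sum of the semi-axes of $W(M)$. So (8) says that $K(M)\le\Psi(x)$ if and only if $\kappa(M)\le x$. Since $K(M)\ge1$, this proves $K(M)=\Psi(\kappa(M))$.

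If $M$ is real, both ellipses have centre $m$ and axes parallel to the coordinate axes. The Hermitian and skew-Hermitian parts of $M$ show that $W(M)$ has semi-axes $X$ and $Y$. A confocal ellipse with horizontal semi-axis $X_0$ and vertical semi-axis $Y_0$ satisfies $X_0^2-Y_0^2=m^2-\Delta$. It lies in the closed unit disc exactly when

$$m\tau+\sqrt{X_0^2\tau^2+Y_0^2(1-\tau^2)}\le1\qquad(|\tau|\le1).$$

This is equivalent to $Y_0^2\le1-2m\tau+\Delta\tau^2$ for all $|\tau|\le1$, which proves (5). □

**Theorem 6.** We use the argument behind spectral inclusion for the quadratic numerical range (Langer et al., 2001). Choose a unit vector $\xi$ with $\|(zI-J)\xi\|=\sigma_{\min}(zI-J)$. Write $\xi=V\xi'$, where $V=\operatorname{diag}(x,y)$ is an isometry from $\mathbb C^2$. Then

$$\sigma_{\min}(zI-J_{x,y})\le\|V^*(zI-J)V\xi'\|\le\sigma_{\min}(zI-J).$$

Thus every eigenvalue of $J$ is an eigenvalue of a compression, and $\|R(z,J)\|\le\sup_{x,y}\|R(z,J_{x,y})\|$ for $|z|>1$. Apply Theorem 5. □

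## Appendix C. Proof of Theorem 8: Dimension-Free Kreiss Theorem

The lower bound follows from the Neumann series. For the upper bound write $K=K_{\mathbb R}(J)$, let subscripts denote blocks, and set

$$\mathcal S=\{1+se^{i\psi}:s>0,\ |\psi|\le5\pi/6\}.$$

On this sector $\cos(\psi/2)>1/4$. The matrix $-J$ lies in $\mathcal C$ and has the same $K$, so every estimate below also holds for $-J$. Lemmas 11 and 12 are proved in Appendix F.

**Arbitrary feedback.** Let $g\le g'$ be the numbers $1-\gamma_1$ and $1-\gamma_2$ in increasing order, so that $bc<gg'$. A diagonal entry of a nonnegative matrix is at most its spectral radius. Hence $\|(J^t)_{ii}\|\le(M_\star^t)_{ii}\le1$. The identities

$$(J^t)_{21}=\sum_{k<t}D^{t-1-k}C(J^k)_{11}=\sum_{k<t}(J^k)_{22}CA^{t-1-k}$$

give $\|(J^t)_{21}\|\le c/g'$. If $c/g'\le256K$, this is the bound we need on that block. Otherwise $bK\le g/256$, which we now assume.

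Let $\Phi(z)=R(z,D)\,C\,R(z,A)$. Whenever $I-\Phi(z)B$ is invertible, so is $zI-J$, and

$$(I-\Phi(z)B)\,R(z,J)_{21}=\Phi(z).\tag{9}$$

For $s>0$ we have $\|\Phi(1+s)B\|\le bc/(gg')<1$, so (9) gives $\|\Phi(1+s)\|\le2K/s$.

Let $z=1+se^{i\psi}\in\mathcal S$, and let $\lambda\le1-g$ be an eigenvalue of $A$ or $D$. Then

$$|z-\lambda|\ge(1+s-\lambda)\cos(\psi/2)\ge\tfrac14(1+s-\lambda)\ge\tfrac18(1+g-\lambda).$$

For real $r>1$ we can write $\Phi(z)=R(z,D)(rI-D)\,\Phi(r)\,(rI-A)R(z,A)$. Take $r=1+s$ and $r=1+g$, and use the symmetry of $A$ and $D$:

$$\|\Phi(z)\|\le32K/s,\qquad\|\Phi(z)\|\le128K/g.$$

The second bound gives $\|\Phi(z)B\|\le1/2$. The first bound and (9) then give $\|R(z,J)_{21}\|\le64K/s$. By Lemma 12, $\|(J^t)_{21}\|\le500K$.

Exchanging the two blocks gives the same bound for $(J^t)_{12}$. Hence $\|J^t\|\le1+500K$.

**Descent–ascent.** Put $\Sigma=\operatorname{diag}(I,-I)$, $S=\operatorname{diag}(I,\sqrt\varepsilon I)$, $\chi=\max(\varepsilon^{1/2},\varepsilon^{-1/2})$, and

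$$T=SJS^{-1}=\begin{bmatrix}A&-N^\top\\N&D\end{bmatrix},\qquad N=\sqrt\varepsilon\,C.\tag{10}$$

Since $T^\top=\Sigma T\Sigma$, each power of $T$ and each resolvent at a real point has symmetric diagonal blocks, and its $(1,2)$ block is minus the transpose of its $(2,1)$ block. Lemma 11 gives $\|T^t\|\le24$. Undoing the scaling, we obtain

$$\|J^t\|\le24+\chi\|(T^t)_{21}\|,\qquad \vartheta:=\sup_{r\in\mathbb R,\ |r|>1}(|r|-1)\|R(r,T)_{21}\|\le K/\chi.$$

It suffices to prove $\|(T^t)_{21}\|\le500\vartheta$. If $\vartheta>1/16$, this follows from $\|T^t\|\le24$. So assume $\vartheta\le1/16$.

Let $z=1+se^{i\psi}\in\mathcal S$, $\xi=1-e^{i\psi}$ and $G=sR(1+s,T)$. Then

$$zI-T=\bigl((1+s)I-T\bigr)(I-\xi G).$$

The block-diagonal part $G_0$ of $G$ is real symmetric, and $\|G-G_0\|\le\vartheta$. For real $u$, the number $e^{-i\psi/2}(1-\xi u)$ has real part $\cos(\psi/2)>1/4$. Hence

$$\sigma_{\min}(I-\xi G)\ge\tfrac14-2\vartheta\ge\tfrac18.$$

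So $Z=(I-\xi G)^{-1}$ has norm at most $8$, and $R(z,T)=ZG/s$. Since $Z$ commutes with $G$,

$$R(z,T)-\Sigma R(z,T)\Sigma=s^{-1}Z\,(G-\Sigma G\Sigma)\,\Sigma Z\Sigma.$$

The $(2,1)$ block on the left is $2R(z,T)_{21}$, and $\|G-\Sigma G\Sigma\|\le2\vartheta$. Therefore $\|R(z,T)_{21}\|\le64\vartheta/s$. The same holds for $-T$, and Lemma 12 completes the proof. □

## Appendix D. Proof of Theorem 9: Critical Coupling

We embed a scaled shift, in the manner of LeVeque and Trefethen (1984), near the unit circle.

**The model matrix.** Let $L=-I+4N_n$, where $N_n$ is the nilpotent Jordan block of order $n$. The Neumann series and Stirling's inequality give

$$\sup_{\operatorname{Re}\xi>0}\operatorname{Re}\xi\,\|R(\xi,L)\|\le\sum_{j<n}\frac{4^j}{j+1}\le\frac{2\cdot4^{n-1}}n=:k_n,\qquad \|e^{(n-1)L}\|\ge\frac{4^{n-1}}{e\sqrt n}.$$

Suppose $L_h\to L$ as $h\downarrow0$. Then $I+hL_h$ is stable for small $h$, and

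$$\liminf_{h\downarrow0}P(I+hL_h)\ge\frac{\sqrt n}{2e}\,k_n,\qquad\limsup_{h\downarrow0}K(I+hL_h)\le k_n.\tag{11}$$

For the first inequality, take the power $\lfloor(n-1)/h\rfloor$. For the second, put $z=1+h\xi$. The Kreiss quotient becomes $h^{-1}(|1+h\xi|-1)\|R(\xi,L_h)\|$. It is at most $2\le k_n$ when $|\xi|\ge2\|L_h\|$. On bounded sets its first factor converges uniformly to $\operatorname{Re}\xi$, and every limit point of admissible $\xi$ has $\operatorname{Re}\xi\ge0$. This proves (11).

The same conclusions hold for unitary conjugates and complex conjugates of $L$. If $F$ is the reversal matrix, conjugating $L$ by the unitary $(I+iF)/\sqrt2$ gives a complex symmetric matrix $L'$.

**Perturbation.** We use the following standard fact (Kato, 1966, Chapter II). Let $M=V\operatorname{diag}(\lambda,\lambda')V^{-1}$ with $\lambda\ne\lambda'$. For small $h$,

$$J_h:=M\otimes I_n+hE=V_h\operatorname{diag}\bigl(\lambda I+hE_1+O(h^2),\ \lambda'I+hE_2+O(h^2)\bigr)V_h^{-1}.$$

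Here $V_h\to V\otimes I$, and $E_1,E_2$ are the diagonal blocks of $(V\otimes I)^{-1}E(V\otimes I)$. If $E=\partial M\otimes Q$, where $\partial$ is the derivative in a parameter of $M$, then $E_1=(\partial\lambda)Q$ and $E_2=(\partial\lambda')Q$.

**Case $b>0$.** Take $M=\begin{bmatrix}\gamma_1&b_0\\c&\gamma_2\end{bmatrix}$ with $b_0=(1-\gamma_1)(1-\gamma_2)/c<b$. Its eigenvalues are $\lambda=1$ and $\lambda'=\gamma_1+\gamma_2-1\in[-1,1)$. Since $\partial_{b_0}\lambda=-\partial_{b_0}\lambda'\ne0$, a real perturbation of $B$ gives $E_1=L$ and $E_2=-L$. If $\lambda'>-1$, the second block is a strict contraction for small $h$. If $\lambda'=-1$, it equals $-(I+hL+O(h^2))$.

**Case $b<0$.** Assume $\gamma_1>0$; otherwise exchange the roles of the diagonal entries. Choose $0\le a<\gamma_1$ and $0<c'<c$ with $a\gamma_2+\varepsilon c'^2=1$. Then $M=\begin{bmatrix}a&-\varepsilon c'\\c'&\gamma_2\end{bmatrix}$ has nonreal eigenvalues $\lambda,\bar\lambda$ of modulus one.

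The map $(a,c')\mapsto(\operatorname{tr}M,\det M)=(2\operatorname{Re}\lambda,|\lambda|^2)$ has Jacobian $2\varepsilon c'\ne0$. So $\partial_a\lambda$ and $\partial_{c'}\lambda$ are linearly independent over $\mathbb R$, and there are real symmetric $Q_1,Q_2$ with

$$(\partial_a\lambda)Q_1+(\partial_{c'}\lambda)Q_2=\lambda L'.$$

Take $E=\partial_aM\otimes Q_1+\partial_{c'}M\otimes Q_2$. This preserves the relation $B=-\varepsilon C^\top$ and gives $E_1=\lambda L'$ and $E_2=\overline{\lambda L'}$.

In both cases $J_h$ is a stable member of $\mathcal C$ for small $h$. Unimodular factors change neither $P$ nor $K$, so (11) gives

$$\liminf_{h\downarrow0}\frac{P(J_h)}{K(J_h)}\ge\frac{\sqrt n}{2e\,\|V\|^2\|V^{-1}\|^2}.$$

The matrix $V$ does not depend on $n$. □

## Appendix E. Proof of Theorem 10: Finite-Horizon Error

For $\theta>\rho_\star$, Lemma 11 applies to $T/\theta$, with $T$ as in (10). Letting $\theta\downarrow\rho_\star$ gives $\|T^t\|\le24\rho_\star^t$. Conjugating by $S$ costs a factor $\max(\varepsilon^{1/2},\varepsilon^{-1/2})$. The rate is attained, because $\mathcal C$ contains $\operatorname{diag}(\gamma_1,\gamma_2)$ and $\rho(M_\star)\ge\sqrt{\det M_\star}$. □

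## Appendix F. Auxiliary Lemmas

**Lemma 11 (Balanced descent–ascent)** *Let $T=\begin{bmatrix}A&-N^\top\\N&D\end{bmatrix}$ be real, with $A,D$ symmetric, $\|A\|\le\gamma_1<1$, $\|D\|\le\gamma_2<1$ and $\gamma_1\gamma_2+\|N\|^2<1$. Then $P(T)\le24$.*

If $\gamma_1=\gamma_2$, the numerical radius of $T$ is at most one, and the power inequality of Berger (1965) gives $P(T)\le2$. For unequal radii the numerical radius can exceed one. We compensate with a frequency-dependent multiplier, a device from robust control (Megretski and Rantzer, 1997). The passage from mean-square bounds to powers follows Gomilko (1999) and Shi and Feng (2000).

**Proof** *Step 1: the multiplier.* Put $m=(\gamma_1+\gamma_2)/2$ and $\delta=(\gamma_1-\gamma_2)/2$, so that $|\delta|\le\min(m,1-m)$. Let $\ell$ be the odd function on $[-1,1]$ that is linear on $[0,m]$ and on $[m,1]$, with $\ell(0)=\ell(1)=0$ and $\ell(m)=\delta$. If $m=0$, take $\ell=0$. Define $\eta(\varphi)=\ell(\cos\varphi)/\sin\varphi$, with value $0$ at multiples of $\pi$.

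The function $\eta$ is continuous, odd and $\pi$-periodic. For $m>0$ and $\varphi\in[0,\pi/2]$,

$$\eta(\varphi)=\frac{\delta\tan(\varphi/2)}{1-m}\quad(\cos\varphi\ge m),\qquad \eta(\varphi)=\frac{\delta\cot\varphi}{m}\quad(\cos\varphi\le m).$$

On the first piece $|\eta'|\le1$. On the second, $|\eta'|\le|\delta|/(m(1-m^2))\le4/3$. The Fourier coefficients of $\eta$ therefore satisfy

$$\hat\eta(0)=\hat\eta(1)=0,\qquad\sum_{k\ge2}k^2|\hat\eta(k)|^2\le\tfrac12\bigl(\tfrac43\bigr)^2=\tfrac89.\tag{12}$$

Let $H=e^{-i\varphi}(I-i\eta\Sigma)$ with $\Sigma=\operatorname{diag}(I,-I)$. Put $U=\cos\varphi-\ell(\cos\varphi)$ and $V=\cos\varphi+\ell(\cos\varphi)$. The Hermitian part of $H(e^{i\varphi}I-T)$ has diagonal blocks $I-UA$ and $I-VD$. Its lower-left block is $i\sin\varphi\,(1+i\eta)N$, whose squared norm is $(1-UV)\|N\|^2$.

As $\cos\varphi$ runs from $0$ to $1$, both $U$ and $V$ are nondecreasing from $0$ to $1$. At $\cos\varphi=m$ they equal $\gamma_2$ and $\gamma_1$ respectively. Hence

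$$(1-\gamma_1U)(1-\gamma_2V)-(1-\gamma_1\gamma_2)(1-UV)=(U-\gamma_2)(V-\gamma_1)\ge0.$$

So the Hermitian part is positive semidefinite. For $\cos\varphi<0$, both $U$ and $V$ change sign, and the same argument applies to $|U|$ and $|V|$. Since $e^{i\varphi}H$ has Hermitian part $I$, we conclude that

$$\operatorname{Re}\bigl(H(re^{i\varphi}I-T)\bigr)\succeq(r-1)I\qquad(r>1).\tag{13}$$

*Step 2: a mean-square bound.* Fix a unit vector $x$. Put $w_k=\|T^kx\|$ and

$$Q=\sup_{0<v<1}(1-v)\sum_{k\ge0}v^kw_k^2.$$

This is finite, because $T$ is stable by Theorem 4. For $u=R(re^{i\varphi},T)x=\sum_k(re^{i\varphi})^{-k-1}T^kx$, inequality (13) gives $(r-1)\|u\|^2\le\operatorname{Re}\langle Hx,u\rangle$. Averaging over $\varphi$ and multiplying by $r$,

$$(1-r^{-1})\sum_{k\ge0}r^{-2k}w_k^2\le1+\sum_{k\ge2}|\hat\eta(k)|\,w_k.$$

On the other hand,

$$\sum_{k\ge2}\frac{w_k^2}{k^2}\le3\sum_{k\ge0}\frac{w_k^2}{(k+1)(k+2)}=3\int_0^1(1-v)\sum_{k\ge0}v^kw_k^2\,dv\le3Q.$$

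Now use $1-r^{-2}\le2(1-r^{-1})$, Cauchy–Schwarz and (12). They give $Q\le2+2\sqrt{8Q/3}$, so $Q\le14.4$.

*Step 3: powers.* Step 2 also applies to $T^\top$. For unit vectors $x,y$, $t\ge1$ and $0<v<1$, Cauchy–Schwarz gives

$$(t+1)|\langle T^tx,y\rangle|\le\sum_{k=0}^t\|T^kx\|\,\|(T^\top)^{t-k}y\|\le\frac{14.4\,v^{-t/2}}{1-v}.$$

Taking $v=t/(t+1)$ yields $\|T^t\|\le14.4\sqrt e<24$. ■

The last lemma applies the usual contour for Ritt operators (Lyubich, 1999; Nagy and Zemánek, 1999) to a single block.

**Lemma 12 (Sector estimate for one block)** *Let $M$ be a stable block matrix. Suppose that, for both signs and all $z\in\mathcal S$, the resolvent $R(z,\pm M)$ exists and $\|R(z,\pm M)_{21}\|\le64\vartheta/|z-1|$. Then $\|(M^t)_{21}\|\le500\vartheta$ for all $t\ge0$.*

**Proof** Let $t\ge1$. The spectrum of $M$ lies in the open rhombus with vertices $\pm1$ and $\pm i/\sqrt3$. Integrate $z^tR(z,M)_{21}$ around the union of this rhombus with the discs of radius $1/t$ centred at $\pm1$.

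Each of the four straight pieces has the form $z=\pm(1+se^{\pm5\pi i/6})$ with $1/t\le s\le2/\sqrt3$. There $|z|^2=1-\sqrt3s+s^2\le e^{-s/\sqrt3}$, so $\int|z|^t\,ds/s\le2\sqrt3$. Each of the two arcs has length at most $2\pi/t$, and $|z|^t\le e$ on it. Cauchy's formula gives

$$\|(M^t)_{21}\|\le\frac{64\vartheta}{2\pi}\bigl(8\sqrt3+4\pi e\bigr)\le500\vartheta.\qquad\blacksquare$$
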